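# Safe Pareto Improvements with Partial Participation in Program Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Programs that would otherwise miscoordinate can renegotiate to a Pareto improvement. DiGiovanni, Clifton and Macé use this idea to secure each player's lowest efficient payoff, the Pareto meet minimum (PMM), but their programs renegotiate only if every player takes part. We determine how much of this guarantee extends to smaller coalitions. We consider finite $n$-player games with shared randomness in which non-participants do not react to renegotiation. We require that each player weakly prefer to participate, whatever they believe about who else will. We show that every coalition $T$ can be promised a share $\alpha_T$ of its PMM gain, in every game, if and only if the shares sum to at most one over every antichain of coalitions. Thus the optimal common share for coalitions of size $k$ is exactly $1/\binom nk$. The impossibility covers arbitrary programs, including ones chosen as exact best responses to beliefs. Finally, if every Pareto improvement gives the players gains within a factor $1-c$ of one another, the optimal worst-case share common to all coalitions is $\exp(-(1+o(1))cn/e)$ as $c\to0$ and $n\to\infty$.

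## 1 Introduction

AI agents that negotiate for different principals will not all be built in the same way. Some will be able to inspect their counterparts and make conditional commitments, while others will simply act. A method for preventing miscoordination is more useful if the agents who adopt it benefit even when others do not.

DiGiovanni, Clifton and Macé [1] (hereafter "DCM") study *safe Pareto improvements* (SPIs) [12] in games between programs that read each other's code. Their programs compute what would happen by default and then renegotiate. Their Theorem 3 states that, under no-punishment assumptions on beliefs, players weakly prefer programs that secure the *Pareto meet minimum* (PMM). However, a single counterpart without a renegotiation program sends everyone back to the default. DCM leave non-participation and unilateral SPIs to future work.

The obvious remedy is to let whoever is present renegotiate. But a player who expects the others to repair the outcome may then prefer to stay out. We ask how much a coalition can be promised while participation remains worthwhile under all beliefs about who participates.

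We work with finite games and shared randomness, and hold non-participants' actions fixed. We make three contributions:

1. We reduce the question to one about *renegotiation plans*, which assign an outcome to each coalition. Programs can implement suitable plans under a no-punishment assumption (Proposition 1). Conversely, no way of choosing exact best responses to beliefs guarantees more than a plan does (Proposition 2).
2. We characterize the shares of the PMM gain that can be guaranteed in all games (Theorem 4). Renegotiating along a random ordering of the players attains all of them. In particular, if any one of the $n$ players may be absent, the best common share for the remaining players is $1/n$.
3. We show that the loss persists when interests nearly coincide. If players' gains agree up to a factor $1-c$, the best worst-case share common to all coalitions is $\exp(-(1+o(1))cn/e)$ as $c\to0$ and $n\to\infty$ (Theorem 6).

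Our positive results require participants to use a common plan. Our negative results hold even when this coordination is free. None of our proofs relies on DCM's results.

## 2 Related Work

**Program games and safe Pareto improvements.** We use the program games of Tennenholtz [19], with correlated randomization as in Kalai et al. [6]. The PMM is due to Rabin [13]. Oesterheld and Conitzer [12] introduced SPIs, including unilateral ones. Sauerberg and Oesterheld study the remapping of default outcomes by one player or by all players [15], and SPIs with money burning and transfers [16]. Their results concern existence and computation. Ours concern the tradeoff between improvements for different coalitions.

**Mediators and voluntary participation.** A plan is essentially a mediator in the sense of Monderer and Tennenholtz [11]. Closest to our question is the Pareto Mediator of McAleer et al. [10], which improves the payoffs of whichever players delegate to it. They prove that delegation is weakly dominant with two players and observe that this can fail with more. Ivanov et al. [4] train mediators under participation constraints, which make partial coalitions cooperate less often. We give the exact worst-case cost of making participation dominant.

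That free riding undermines voluntary agreements is well known [3, 14]. Our Hosting Game is a threshold public good game like that of Dixit and Olson [3]. Building payoffs that grow with the coalition from orderings of the players is familiar from Sprumont [18]. The potential in Theorem 6 adapts the componentwise entropy used in online learning by Koolen et al. [9].

## 3 Non-Participation and Safe Pareto Improvements in Program Games

### 3.1 Setup: Program Games and Coalitions

The players $N=\{1,\dots,n\}$ face a finite base game with action profiles $A=\prod_iA_i$ and payoffs $u:A\to\mathbb R^n$. We write $x\succeq y$ if $x_i\ge y_i$ for all $i$.

Player $i$ submits a program from a countable set $P_i$. A program reads the other programs and a shared random signal, and halts with an action. Let $U(p)$ be the expected payoff profile under the program profile $p$. A *belief* of player $i$ is a distribution over profiles of the others' programs. In a *subjective equilibrium* [7], each program maximizes its owner's expected payoff under that owner's belief.

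Fix a default outcome $d\in A$. The gains that a coalition $T\subseteq N$ can produce by itself form the polytope
$$F_T=\operatorname{conv}\{u(a_T,d_{-T})-u(d):a_T\in A_T\}\subseteq\mathbb R^n.$$
Thus $F_\emptyset=\{0\}$, and $F_S\subseteq F_T$ whenever $S\subseteq T$.

**Definition 1.** The **PMM gain** $m_i^T$ is the minimum of $x_i$ over the points $x$ that are Pareto-efficient in $F_T$, counting all $n$ players' payoffs.

For $T=N$, this is DCM's PMM measured from the default.

**Example 3.1. (Free riding on renegotiation)** In the *Hosting Game* with parameters $k\in N$ and $c\in(0,1)$, each player decides whether to help host a meeting. If at least $k$ do, each host gets $1-c$ and everyone else gets $1$. Otherwise all get $0$. By default nobody hosts.

Take $n=3$, $k=2$ and $c=2/3$. Each pair has a single efficient option, which is to host, and this benefits all three players. Yet if pairs always host, a player who expects the other two to participate gets $1$ by staying out. Three participants cannot each be given this much, since their total payoff is at most $5/3$.

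### 3.2 Constructing Safe Pareto Improvements from Plans

**Definition 2.** A **plan** at $d$ specifies a point $x^T\in F_T$ for every $T\subseteq N$. The plan

1. is **safe** if $x^T\succeq0$ for all $T$;
2. is **voluntary** if $x_i^T\ge x_i^{T\setminus i}$ whenever $i\in T$;
3. **guarantees** the shares $\alpha=(\alpha_T)_{T\ne\emptyset}$, where $\alpha_T\in[0,1]$, if $x_i^T\ge\alpha_Tm_i^T$ whenever $i\in T$.

Start from sets of deterministic default programs, and fix a plan at every $d$. For each default program $p_i$, add the following *wrapped* program.

> **Algorithm 1.** Wrapped program $f_i(p_i)$
>
> 1. Let $T$ be the set of players who submitted wrapped programs.
> 2. Replace each wrapped program by its default, and compute the resulting outcome $d$.
> 3. Use the shared signal to draw $a_T$ from a fixed lottery realizing the point $x^T$ of the plan at $d$.
> 4. Return $a_i$.

The next assumption plays the role of DCM's Assumption 4. Constant programs satisfy it automatically.

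**Assumption 3. (No punishment)** A default program's output is unchanged when wrapped counterparts are replaced by their defaults.

**Proposition 1.** *Suppose Assumption 3 holds and the plans are safe and voluntary. Then wrapping any subset of a profile of default programs gives a weak Pareto improvement. Moreover, $f_i(p_i)$ is at least as good for $i$ as $p_i$ against every profile of default and wrapped programs. Hence wrapping default programs preserves subjective equilibrium, with the same beliefs.*

*Proof.* Players outside $T$ play $d_{-T}$, so payoffs are $u(d)+x^T\succeq u(d)$. If $i\in T$ unwraps, $d$ is unchanged and $i$ receives $u_i(d)+x_i^{T\setminus i}\le u_i(d)+x_i^T$. ∎

### 3.3 Incentives to Participate

Could other programs do better? They need not have the form of Algorithm 1, and players with different beliefs could choose different ones. To cover these possibilities, consider any program game in which each player $i$ has a constant program that plays $d_i$. We denote this program by $d_i$ as well.

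**Definition 4.** Nonempty sets $R_i\subseteq P_i$ are **self-supporting** if, for each $i$ and each belief on $\prod_{j\ne i}(R_j\cup\{d_j\})$, some member of $R_i$ maximizes $i$'s expected payoff over $R_i\cup\{d_i\}$. They **guarantee** $\alpha$ if
$$U_i(r_T,d_{-T})-u_i(d)\ge\alpha_Tm_i^T$$
for all $T$, all $i\in T$ and all $r_T\in\prod_{j\in T}R_j$.

This is a variant of Voorneveld's preparation sets [20]. If each player has a rule that selects a best response to every belief, the ranges of these rules are self-supporting. So are the singletons $\{f_i(d_i)\}$, for any transformation $f$ that players weakly prefer to apply whoever else applies it.

**Proposition 2.** *If self-supporting sets guarantee $\alpha$ at $d$, then some voluntary plan guarantees $\alpha$ at $d$.*

*Proof sketch.* A minimax argument gives each player one lottery over $R_i$ that is almost as good as $d_i$ against every profile. Averaging over these lotteries and taking a limit gives the plan. Since $R_i$ may be infinite, the minimax step uses the existence of best responses. Appendix A has the full proof.

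*Remark.* Exact best responses matter here. In the Hosting Game, let each program carry a positive integer, and let the $k$ participants with the smallest integers host, with ties broken by index. Every coalition then obtains its PMM gain. For any belief, a large enough integer is nearly optimal, but an optimal one need not exist. Jackson [5] discusses such integer games in implementation theory.

## 4 The Free-Rider Problem and Random-Priority Renegotiation

### 4.1 Overview of Random-Priority Renegotiation

Fix a distribution over orderings of the players. The procedure has two steps.

1. **Drawing a sequence of improvements.** Draw an ordering, and let $S_k$ consist of its first $k$ players. We call these sets *prefixes*. Put $z^0=0$. For $k=1,\dots,n$, choose an efficient point $z^k$ of $F_{S_k}$ with $z^k\succeq z^{k-1}$. One exists because $F_{S_k}$ is compact and contains $z^{k-1}$.
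2. **Stopping at the first absent player.** If the set of participants is $T$, implement $z^{k(T)}$, where $k(T)$ is the largest $k$ with $S_k\subseteq T$.

The sequence does not depend on $T$. A player who stays out can therefore only cut it short.

**Proposition 3.** *The plan $x^T=\mathbb E\,z^{k(T)}$ is safe and voluntary, and it guarantees $\alpha_T=\Pr[T\text{ is a prefix}]$.*

*Proof.* The points $z^k$ increase from $0$, and $k(T)\ge k(T\setminus i)$. This gives safety and voluntariness. When $T$ is a prefix, $z^{k(T)}$ is efficient in $F_T$, so its $i$th coordinate is at least $m_i^T$. In all other cases that coordinate is nonnegative. ∎

### 4.2 The Attainable Guarantees

Random priority often leaves improvements unused. Nevertheless, no other procedure has a better guarantee. An *antichain* is a family of nonempty coalitions none of which contains another.

**Theorem 4.** *For any $n$ and any shares $\alpha$, the following are equivalent.*

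1. *Every finite $n$-player game has, at every default, a safe and voluntary plan that guarantees $\alpha$.*
2. *Every $n$-player game with two actions per player has a voluntary plan that guarantees $\alpha$ at every default that minimizes all players' payoffs.*
3. *For every antichain $\mathcal A$, we have $\sum_{S\in\mathcal A}\alpha_S\le1$.*

*When (3) fails, there is a base game and a default at which no self-supporting sets of programs guarantee $\alpha$.*

*Proof sketch.* Given (3), Dilworth's theorem supplies a distribution over orderings for Proposition 3. For the converse, we give each $S\in\mathcal A$ a project that only $S$ can carry out. We choose outsiders' payoffs on widely separated scales. As players $1,\dots,n$ join in turn, each one's participation constraint forces the larger coalition to preserve the probability of a particular group of projects. At the end, the probabilities promised to all of $\mathcal A$ must fit into one lottery. Appendix B has the full proof.

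In these games, each $S\in\mathcal A$ has a unique efficient outcome, which strictly benefits all $n$ players. The impossibility therefore also holds if the PMM is replaced by any efficient bargaining solution, or if efficiency is judged by the members' payoffs alone.

**Corollary 5.** *For guarantees that hold in all finite $n$-player games:*

1. *The shares $\alpha_T=1/\binom n{|T|}$ are simultaneously attainable.*
2. *No larger common share is attainable for the coalitions of any one size, even if all other coalitions are promised nothing.*
3. *A family of coalitions can all be promised their full PMM gains if and only if it is totally ordered by inclusion.*

*Proof.* For (1), use a uniformly random ordering in Proposition 3. For (2), the coalitions of a given size form an antichain. For (3), apply Theorem 4 to the indicator of the family. ∎

The shares in (1) keep the full PMM when everyone participates. For unilateral SPIs, Theorem 4 says that the $n$ players' shares can sum to one and no more.

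### 4.3 Guarantees When Interests Nearly Coincide

The games behind Theorem 4 reward free riding heavily. We now bound that reward.

**Definition 5.** A default has **spread at most $c$** if every $x\in F_N$ with $x\succeq0$ satisfies $x_i\ge(1-c)x_j$ for all $i,j$. Let $\alpha^*(n,c)$ be the supremum of the shares that a safe, voluntary plan can guarantee to all coalitions at once, at every such default of every finite $n$-player game.

**Theorem 6.** *For all $n$ and all $c\in(0,1)$,*
$$(1-c)^2\exp\Big(-\frac{cn}{e(1-c)}\Big)\;\le\;\alpha^*(n,c)\;\le\;\exp\Big(2c-\frac{cn}{e}\Big).$$
*The upper bound also applies to voluntary plans that are not safe, and to self-supporting sets of programs.*

*Proof sketch.* The upper bound comes from the Hosting Game with $k\approx n/e$. For the lower bound, call a player's normalized shortfall from the largest gain their *burden*. Each coalition maximizes the entropy of its members' burdens and scales its gains by the exponential of this maximum. If joining raises a player's burden, the maximum rises enough to compensate them. A telescoping sum handles coalitions whose gains have different magnitudes. Appendix C has the full proof.

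In particular, $\alpha^*(n,\tau/n)\to\exp(-\tau/e)$ for each fixed $\tau>0$. Guarantees close to the full PMM are available when $cn$ is small. For any fixed $c>0$, the worst-case guarantee decays exponentially in $n$.

## 5 Discussion

The requirement that everyone participate can be relaxed, but in the worst case incomparable coalitions must divide a single unit of probability among them. Several questions remain:

- What is the exact exponential rate of $\alpha^*(n,c)$ for fixed $c$? Our bounds match only to first order as $c\to0$.
- Players may prefer different distributions over orderings. How much can they guarantee without agreeing on one?
- Which restrictions on beliefs about participation permit larger shares?

## A Proof of Proposition 2

We use the minimax theorem for bilinear functions on compact convex sets [8], and the following result.

**Simons' inequality [17].** *Let $(\varphi_t)_{t\ge1}$ be a uniformly bounded sequence of real functions on a nonempty set $X$. Suppose that $\sum_t\lambda_t\varphi_t$ attains its supremum whenever $\lambda_t\ge0$ and $\sum_t\lambda_t=1$. Then*
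$$\sup_{r\in X}\limsup_{t\to\infty}\varphi_t(r)\ge\inf\Big\{\sup_X\varphi:\varphi\in\operatorname{conv}\{\varphi_t:t\ge1\}\Big\}.$$

Fix a player $i$ and $\varepsilon>0$. Let $Q=\prod_{j\ne i}(R_j\cup\{d_j\})$, and define
$$g(r,q)=U_i(r,q)-U_i(d_i,q)\qquad(r\in R_i,\ q\in Q).$$
This function is bounded, and we extend it to distributions by taking expectations. Since the sets are self-supporting, $g(\cdot,\beta)$ attains a nonnegative maximum on $R_i$ for every belief $\beta$ on $Q$.

We claim that some finitely supported lottery $\sigma_i$ on $R_i$ satisfies
$$g(\sigma_i,q)\ge-\varepsilon\quad\text{for all }q\in Q.\tag{1}$$
Suppose not. List $R_i$ as $r^1,r^2,\dots$, with repetitions if it is finite. Let
$$C_t=\operatorname{conv}\{(g(r^1,q),\dots,g(r^t,q)):q\in Q\}.$$
Every lottery on $r^1,\dots,r^t$ violates (1). By the minimax theorem, the compact set $\overline{C_t}$ contains a point with all coordinates at most $-\varepsilon$. So some belief $\beta_t$ satisfies $g(r^s,\beta_t)\le-\varepsilon/2$ for all $s\le t$.

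Put $\varphi_t=g(\cdot,\beta_t)$. Every countable mixture of the $\beta_t$ is a belief. Hence Simons' inequality applies on $X=R_i$, and its right side is nonnegative. Its left side is at most $-\varepsilon/2$. This contradiction proves the claim.

Now draw $r_j\sim\sigma_j$ independently for all players, and set
$$x^T(\varepsilon)=\mathbb E\,U(r_T,d_{-T})-u(d).$$
Players outside $T$ play $d_{-T}$, so $x^T(\varepsilon)\in F_T$. This plan guarantees $\alpha$, since every realization does. By (1),
$$x_i^T(\varepsilon)\ge x_i^{T\setminus i}(\varepsilon)-\varepsilon\qquad(i\in T).$$
The set $\prod_TF_T$ is compact. Any limit point as $\varepsilon\to0$ is a voluntary plan that guarantees $\alpha$. ∎

## B Proof of Theorem 4

Clearly (1) implies (2). The last sentence of the theorem follows from the equivalence and Proposition 2.

**(3) implies (1).** Dilworth's theorem [2] states that a finite partially ordered set whose antichains have at most $L$ elements can be partitioned into at most $L$ chains.

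Fix a positive integer $L$. Take $\lfloor L\alpha_S\rfloor$ copies of each nonempty $S$. Place a copy of $S$ below a copy of $S'$ when $S\subsetneq S'$. By (3), an antichain of copies has at most $L$ elements. So the copies can be partitioned into $L$ chains, some possibly empty.

Each chain contains at most one copy of each coalition, and its coalitions are prefixes of some ordering. Choosing one of these $L$ orderings uniformly makes $S$ a prefix with probability at least $\lfloor L\alpha_S\rfloor/L$. A subsequential limit as $L\to\infty$ gives a distribution with $\Pr[S\text{ is a prefix}]\ge\alpha_S$ for all $S$.

Apply Proposition 3 to this distribution. The plan is safe, so it also guarantees any smaller shares, including $\alpha$.

**(2) implies (3).** Fix an antichain $\mathcal A$ and $M>1$. Each player chooses $0$ or $1$, and by default all choose $0$. Identify an action profile with the set $S$ of players who choose $1$. If $S\notin\mathcal A$, all payoffs are zero. If $S\in\mathcal A$, let
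$$u_i(S)=\begin{cases}1,&i\in S,\\ M^{\,1+|\{j\in S\,:\,j>i\}|},&i\notin S.\end{cases}$$

Take a voluntary plan that guarantees $\alpha$. Realize each $x^T$ by a lottery $\mu^T$ over subsets of $T$. If $S\in\mathcal A$, then no proper subset of $S$ belongs to $\mathcal A$. Hence $F_S$ is the segment from $0$ to $u(S)$, and $m_i^S=1$ for $i\in S$. The guarantee gives
$$\mu^S(S)\ge\alpha_S\qquad(S\in\mathcal A).\tag{2}$$

Write $[i]=\{1,\dots,i\}$ and $[0]=\emptyset$. For $0\le i\le n$ and $B\subseteq N\setminus[i]$, define
$$\mathcal A(i,B)=\{S\in\mathcal A:S\setminus[i]=B\},\qquad q(i,B)=\mu^{[i]\cup B}\big(\mathcal A(i,B)\big).$$
We claim that, for $i\ge1$,
$$q(i,B)\ge q(i-1,B\cup\{i\})+q(i-1,B)-1/M.\tag{3}$$

Let $T=[i]\cup B$. The family $\mathcal A(i,B)$ is the disjoint union of two parts, which we treat separately.

- **Projects that involve $i$.** These form $\mathcal A(i-1,B\cup\{i\})$. Since $T=[i-1]\cup(B\cup\{i\})$, their probability under $\mu^T$ is exactly $q(i-1,B\cup\{i\})$.
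- **Projects that do not involve $i$.** These form $\mathcal A(i-1,B)$, and each pays player $i$ exactly $M^{1+|B|}$. Every other $S\in\mathcal A$ contained in $T$ either contains $i$ or omits a member of $B$, so it pays $i$ at most $M^{|B|}$. Since $T\setminus i=[i-1]\cup B$, voluntariness gives
$$M^{1+|B|}\mu^T\big(\mathcal A(i-1,B)\big)+M^{|B|}\ \ge\ x_i^T\ \ge\ x_i^{T\setminus i}\ \ge\ M^{1+|B|}q(i-1,B).$$
Thus their probability under $\mu^T$ is at least $q(i-1,B)-1/M$.

This proves (3). Let $Z_i=\sum_{B\subseteq N\setminus[i]}q(i,B)$. Summing (3) over $B$ gives $Z_i\ge Z_{i-1}-2^{n-i}/M$. By (2), $Z_0\ge\sum_{S\in\mathcal A}\alpha_S$, while $Z_n=\mu^N(\mathcal A)\le1$. Therefore
$$\sum_{S\in\mathcal A}\alpha_S\le1+2^n/M.$$
Letting $M\to\infty$ completes the proof. ∎

## C Proof of Theorem 6

### C.1 Upper Bound

The default of the Hosting Game has spread at most $c$. Take a voluntary plan that guarantees a common share $\alpha$. Fix a lottery realizing each $x^T$, and let $\rho_T$ be its probability of holding the meeting. Let $\bar\rho_s$ be the average of $\rho_T$ over coalitions of size $s$.

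If $|T|=k$, the only efficient option is for all of $T$ to host. So $\rho_T\ge\alpha$.

If $|T|=s>k$, every meeting has at least $k$ hosts, all in $T$. A non-participant never hosts, so $x_i^{T\setminus i}=\rho_{T\setminus i}$. Thus
$$(s-ck)\rho_T\ge\sum_{i\in T}x_i^T\ge\sum_{i\in T}\rho_{T\setminus i}.$$
Averaging gives $\bar\rho_{s-1}\le(1-ck/s)\bar\rho_s$. Since $\bar\rho_n\le1$,
$$\alpha\le\prod_{s=k+1}^n\Big(1-\frac{ck}{s}\Big)\le\exp\Big(-ck\ln\frac{n+1}{k+1}\Big).$$

For $n\ge6$, take $k=\lfloor(n+1)/e\rfloor-1\ge1$. The logarithm is then at least $1$, and $k\ge n/e-2$, which gives the bound. For $n\le5$, the stated bound exceeds $1$. Safety was not used, and Proposition 2 extends the bound to self-supporting sets.

### C.2 Lower Bound

Fix a default of spread at most $c$. For each $S$, choose $z^S\in F_S\cap\mathbb R^n_{\ge0}$ whose largest coordinate is as large as possible. Call that coordinate $v_S$. Then $v_S$ is nondecreasing in $S$. Also $m_i^S\le v_S$, because $F_S$ has a nonnegative efficient point.

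Call $S$ *active* if $v_S>0$. For inactive $T$, put $x^T=0$. This meets the guarantee, and it is voluntary because subsets of $T$ are also inactive. If no coalition is active, we are done.

**The plan.** For active $S$, the spread condition lets us write
$$z^S=v_S(\mathbf 1-c\,\ell^S),\qquad \ell^S\in[0,1]^n.$$
For active $T$, let
$$K_T=\operatorname{conv}\{(1/v_S,\ell^S):S\subseteq T\text{ active}\}.$$
Suppose $(w,\ell)\in K_T$ has convex weights $\theta_S$. Then $\mathbf 1-c\ell=\sum_S(\theta_S/v_S)z^S$, and these coefficients sum to $w$. Hence
$$(\mathbf 1-c\ell)/w\in F_T.\tag{4}$$

Set $\gamma=c/(1-c)$ and $\delta=c\min\{v_S:S\text{ active}\}$. Let $h(s)=-s\ln s$, with $h(0)=0$. On $[0,1]$, this function is concave and takes values in $[0,1/e]$. For integers $t\ge0$, define
$$\Phi_t(T)=\max_{(w,\ell)\in K_T}\Big[\gamma\sum_{j\in T}h(\ell_j)-t\delta w\Big],$$
and fix a maximizer $(w^{T,t},\ell^{T,t})$. Our plan is
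$$x^T=\exp(-\gamma n/e)\sum_{t\ge1}\delta\,e^{\Phi_t(T)}\big(\mathbf 1-c\,\ell^{T,t}\big).\tag{5}$$

**Feasibility and safety.** Evaluating the objective for $t-1$ at the maximizer for $t$ gives $\Phi_{t-1}(T)\ge\Phi_t(T)+\delta w^{T,t}$. Since $e^y\ge1+y$,
$$\delta w^{T,t}e^{\Phi_t(T)}\le e^{\Phi_{t-1}(T)}-e^{\Phi_t(T)}.$$
The sum of the left side over $t\ge1$ is therefore at most $e^{\Phi_0(T)}\le\exp(\gamma n/e)$.

By (4), the series (5) combines points of $F_T$ with nonnegative weights of total at most one. The set $F_T$ is compact and convex and contains $0$, so the series converges to a point of $F_T$. All its terms are nonnegative, so the plan is safe.

**The guarantee.** Evaluating the objective at $(1/v_T,\ell^T)$ gives $\Phi_t(T)\ge-t\delta/v_T$. Hence
$$\sum_{t\ge1}\delta e^{\Phi_t(T)}\ge\int_\delta^\infty e^{-s/v_T}\,ds\ge v_T-\delta\ge(1-c)v_T.$$
Every coordinate of $\mathbf 1-c\ell^{T,t}$ is at least $1-c$. So
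$$x_i^T\ge(1-c)^2\exp(-\gamma n/e)\,v_T.$$
Since $v_T\ge m_i^T$, this is the required guarantee.

**Voluntariness.** Let $i\in T$ and $T'=T\setminus i$. If $T'$ is inactive, then $x_i^T\ge0=x_i^{T'}$. Otherwise fix $t$, and let $(w,\ell)$ and $(w',\ell')$ be the chosen maximizers for $T$ and $T'$.

Since $K_{T'}\subseteq K_T$, the point $(1-\theta)(w,\ell)+\theta(w',\ell')$ lies in $K_T$ for every $\theta\in(0,1]$. Evaluate the objective for $T$ there, and use the concavity of $h$ in every coordinate except $i$. This gives
$$\Phi_t(T)\ge(1-\theta)\big[\Phi_t(T)-\gamma h(\ell_i)\big]+\theta\,\Phi_t(T')+\gamma h\big((1-\theta)\ell_i+\theta\ell_i'\big).$$
Writing $D=\Phi_t(T)-\Phi_t(T')$, we obtain
$$D\ge\gamma\,\frac{h\big((1-\theta)\ell_i+\theta\ell_i'\big)-(1-\theta)h(\ell_i)}{\theta}.$$

Taking $\theta=1$ shows that $D\ge0$. If $\ell_i>\ell_i'$, then $\ell_i>0$, and letting $\theta\to0$ gives
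$$D\ge\gamma\big[h(\ell_i)+h'(\ell_i)(\ell_i'-\ell_i)\big]=\gamma\big[\ell_i-\ell_i'-\ell_i'\ln\ell_i\big]\ge\gamma(\ell_i-\ell_i').$$
In all cases, then,
$$\frac{1-c\ell_i'}{1-c\ell_i}=1+\frac{c(\ell_i-\ell_i')}{1-c\ell_i}\le1+\gamma\max\{\ell_i-\ell_i',0\}\le e^D.$$
Equivalently,
$$e^{\Phi_t(T)}(1-c\ell_i)\ge e^{\Phi_t(T')}(1-c\ell_i').$$
Summing over $t$ in (5) gives $x_i^T\ge x_i^{T\setminus i}$. ∎
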